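\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
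\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Adv}{\mathrm{Err}_{\mathrm{adv}}}

\title{\huge A Short Proof of Benign Overfitting in\\ Adversarially Robust Linear Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear classifier obtained by adversarial training can fit noisy labels exactly and still predict well. Chen, Cao and Gu (2021) quantified this with bounds on the standard and adversarial risks for sub-Gaussian mixtures under $\ell_p$ perturbations. Their argument combines an implicit bias theorem with an induction on the ratios of the training losses. We give a short proof that uses neither, and rests on one descent inequality and the Cauchy--Schwarz inequality. It applies to every iterate and gains a factor of the sample size in the exponent. We recover the adversarial risk bound for all $p$, with the quantity squared in its exponent read as a positive part, and the standard risk bound for all $p\le4$. For $p>4$ we show that the standard risk bound is false as stated, and we prove it under a condition on the perturbation radius that is sharp up to a logarithmic factor.
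\end{abstract}

\section{Introduction}\label{sec:intro}
Over-parameterized models often generalize even after they have memorized mislabeled examples, a behavior known as benign overfitting \citep{bartlett2020}. \citet{chatterji2021} established it for the maximum margin classifier on a sub-Gaussian mixture with label noise. \citet{chen2021} considered the same data under adversarial training \citep{madry2018}, in which each input is replaced by its worst perturbation in an $\ell_p$ ball of radius $\epsilon$. Their main results bound the standard and adversarial risks
\begin{align*}
\Err(\btheta)=\PP_{(\xb,y)\sim\cD}\big[y\btheta^\top\xb\le0\big],\qquad
\Adv(\btheta)=\PP_{(\xb,y)\sim\cD}\Big[\min_{\|\xb'-\xb\|_p\le\epsilon}y\btheta^\top\xb'\le0\Big]
\end{align*}
of late gradient descent iterates by the noise level plus an exponentially small term.

The difficulty is to show that the mislabeled examples do not dominate the gradient. Both \citet{chatterji2021} and \citet{chen2021} approach it by comparing the losses of every two examples at every iteration. We observe that it is enough to control the total weight of the mislabeled examples on average over time, and that this is much easier. In high dimension, placing much weight on a few examples makes the gradient of the log-loss long. A long gradient makes the log-loss fall quickly. By Jensen's inequality, however, the log-loss can fall no further than the average margin has risen.

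Our contributions are as follows.
\begin{itemize}[leftmargin=2em]
\item We give a short proof of the risk bounds, contained in full in Section~\ref{sec:proof}. Its only outside ingredients are three textbook concentration inequalities. It needs no loss ratio bound, no maximum margin classifier and no convergence in direction.
\item The resulting bounds are stronger than those of \citet{chen2021}. They hold from the first iteration, allow larger step sizes, and have an extra factor of $n$ in the exponent.
\item We correct the original statements in two places, and show that neither can be proved as printed. The quantity squared in the adversarial risk bound must be replaced by its positive part. For $p>4$, the standard risk bound needs a further condition on $\epsilon$.
\end{itemize}

\textbf{Notation.} Vectors are set in bold, $[n]=\{1,\dots,n\}$, and $x_+=\max\{x,0\}$. The exponent $q$ is always dual to $p$, so that $1/p+1/q=1$. The sub-Gaussian norm of $X$ is $\sup_{k\ge1}k^{-1/2}(\EE|X|^k)^{1/k}$, and $\Phi$ is the standard normal distribution function.

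\section{Related Work}\label{sec:related}
We describe the closest results and the ideas that we borrow from them.

\textbf{Adversarial Training.} The setting and the target bounds are due to \citet{chen2021}; we refer throughout to the arXiv version of that paper. \citet{wang2024} proved benign overfitting for adversarially trained two-layer networks under $\ell_2$ perturbations.

\textbf{Implicit Bias.} \citet{charles2019} and \citet{li2020} studied the margins and limiting directions of linear adversarial training, and the latter work is an input to the proof of \citet{chen2021}. \citet{feng2026} treated the logistic loss under $\ell_\infty$ perturbations with any constant step size, and showed that the loss can increase infinitely often. Proving a descent inequality for the logarithm of the exponential loss, and comparing it with the length of the trajectory, is a known technique in margin maximization \citep{nacson2019,ji2021}. We use it to bound the influence of label noise.

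\textbf{Benign Overfitting.} From \citet{chatterji2021} and \citet{chen2021} we keep the plan of summing the increments of $\bmu^\top\btheta_t$ and then applying a tail bound. Without an adversary, exponents of order $n\|\bmu\|_2^4/d$ are known \citep{cao2021,frei2022}. Other analyses of that case show that the dual variables of the maximum margin problem are comparable \citep{frei2023}, or identify its solution with a least squares interpolator \citep{cao2021,hashimoto2025}. Closest in spirit to our argument is that of \citet{karhadkar2024}, who replaced pairwise near-orthogonality by singular value bounds and a bound on the norm of the classifier. They considered standard training with the hinge loss.

\section{Problem Setting and Preliminaries}\label{sec:setting}
We use the model of \citet{chen2021}. A clean label $\tilde y$ is uniform on $\{\pm1\}$, and the input is $\xb=\tilde y\bmu+\bxi\in\RR^d$. The noise $\bxi$ is independent of $\tilde y$ and has i.i.d.\ centered entries of sub-Gaussian norm at most $1$. The law $\cD$ of the observed pair $(\xb,y)$ has the same input marginal as the clean law, and is within total variation distance $\eta$ of it. We may therefore couple the labels so that $\PP[y\ne\tilde y]\le\eta$. The flips may depend on $\xb$.

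Given $n$ independent examples, let $\zb_k=y_k\xb_k$ and let $\cN=\{k:y_k\ne\tilde y_k\}$ be the set of mislabeled ones. By H\"older's inequality, the adversarial exponential loss is
\begin{align*}
L(\btheta)=\sum_{k=1}^n\max_{\|\xb'-\xb_k\|_p\le\epsilon}e^{-y_k\btheta^\top\xb'}
=e^{\epsilon\|\btheta\|_q}\sum_{k=1}^ne^{-\zb_k^\top\btheta}.
\end{align*}
Adversarial training is (sub)gradient descent on $L$ from $\btheta_0=\zero$ with step sizes $\alpha_t$. We write it as
\begin{align}\label{eq:update}
\btheta_{t+1}=\btheta_t+h_t\ub_t,\qquad h_t=\alpha_tL(\btheta_t),\qquad
\ub_t=\sum_{k=1}^n\lambda_{t,k}\zb_k-\epsilon\gb_t.
\end{align}
Here $\blambda_t$ is the probability vector with $\lambda_{t,k}\propto e^{-\zb_k^\top\btheta_t}$, and $\gb_t$ is any subgradient of $\|\cdot\|_q$ at $\btheta_t$, so that $\|\gb_t\|_p\le1$. The Euclidean radius of the perturbation ball is
\begin{align*}
r=\epsilon\max\{1,d^{1/q-1/2}\}.
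\end{align*}
Thus $\|\epsilon\gb_t\|_2\le r$, and $\epsilon\|\vb\|_q\le r\|\vb\|_2$ for all $\vb\in\RR^d$.

\section{Main Results}\label{sec:main}
Fix $p\in[1,\infty]$ and $\delta\in(0,1)$. We take $n\ge2$; the degenerate case $n=1$ of the original statements is settled in Appendix~\ref{app:compare}. The hypotheses of \citet{chen2021} imply both of the following assumptions.

\begin{assumption}\label{as:data}
For some $\kappa\in(0,1]$ we have $\EE\|\bxi\|_2^2\ge\kappa d$. For a sufficiently large constant $C$, depending on $\kappa$,
\begin{align*}
n\ge C\log(1/\delta),\qquad d\ge Cn\|\bmu\|_2^2,\qquad \eta<1/C,\qquad
\|\bmu\|_2^2\ge C\max\{\log(n/\delta),\epsilon\|\bmu\|_q\}.
\end{align*}
\end{assumption}

\begin{assumption}\label{as:step}
The step sizes, which may depend on the data, satisfy $\alpha_0>0$ and $0\le\alpha_t\le1/(16dn)$ for all $t\ge0$.
\end{assumption}

Our bounds involve the absolute constant $c$ of Lemma~\ref{lem:tail} and the quantity
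\begin{align*}
\rho=\frac{\sqrt n\,\|\bmu\|_2^2}{64\sqrt d}.
\end{align*}

\begin{theorem}[Standard Risk]\label{thm:std}
Let Assumptions~\ref{as:data} and~\ref{as:step} hold, and suppose that
\begin{align}\label{eq:radius}
r\le\frac1{32}\sqrt{\kappa d/n}.
\end{align}
Then, with probability at least $1-\delta$, for all $t\ge1$,
\begin{align*}
\Err(\btheta_t)\le\eta+\exp(-c\rho^2).
\end{align*}
\end{theorem}

\begin{remark}\label{rem:radius}
\citet{chen2021} also assume that $\epsilon\le R$ for a constant $R$ and that $d\ge Cn^2\log(n/\delta)$. For $p\le4$ this implies \eqref{eq:radius}, once $C$ is large in terms of $R$ and $\kappa$. Indeed $r\le Rd^{1/4}$, so it suffices that $d\ge(32R)^4n^2/\kappa^2$. For $4<p<\infty$ it suffices that $d\ge(32R)^p(n/\kappa)^{p/2}$. This covers their asymptotic regime, in which $n$ is fixed and $d\to\infty$.
\end{remark}

The adversarial risk bound does not require \eqref{eq:radius}.

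\begin{theorem}[Adversarial Risk]\label{thm:adv}
Let Assumptions~\ref{as:data} and~\ref{as:step} hold. Then, with probability at least $1-\delta$, for all $t\ge1$,
\begin{align*}
\Adv(\btheta_t)\le\eta+\exp\big(-c(\rho-r)_+^2\big).
\end{align*}
\end{theorem}

We now deduce the bounds in their original form. The hypotheses of \citet{chen2021} are Assumption~\ref{as:data} together with
\begin{align}\label{eq:orig}
\epsilon\le\min\{R,\bar\gamma\},\qquad d\ge Cn^2\log(n/\delta),\qquad
\alpha_0=\frac1{Gdn},\qquad \alpha_t=\alpha\le\frac{\alpha_0}{M}\quad(t\ge1).
\end{align}
Here $G$ is a large constant, $\bar\gamma=\max_{\|\btheta\|_q=1}\min_k\zb_k^\top\btheta$, and $M\ge1$ is an explicit data-dependent quantity whose value we do not need. For $t\ge2$, put
\begin{align*}
\Delta_t=\frac{\|\bmu\|_2^2-4\epsilon\|\bmu\|_q}{(C''+\epsilon)\sqrt d}-\frac{C'''\|\bmu\|_2\log n}{\log t}.
\end{align*}

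\begin{corollary}[Theorems 4.4 and 4.8 of \citealp{chen2021}, corrected]\label{cor:orig}
Let Assumption~\ref{as:data} and \eqref{eq:orig} hold, with $G\ge16$ and $C$ large in terms of $\kappa$ and $R$. Take $C'=c$, $C''=64$ and any $C'''\ge0$. With probability at least $1-\delta$, for all $t\ge2$,
\begin{align}
\Err(\btheta_t)&\le\eta+\exp\big(-C'(\Delta_t)_+^2\big)&&\text{if $p\le4$ or if \eqref{eq:radius} holds},\label{eq:origstd}\\
\Adv(\btheta_t)&\le\eta+\exp\big(-C'(\Delta_t-r)_+^2\big)&&\text{for every $p$}.\label{eq:origadv}
\end{align}
\end{corollary}
\begin{proof}
Since $\Delta_t\le\rho$, this follows from Remark~\ref{rem:radius} and the two theorems, which are proved below on the same event.
\end{proof}

\begin{remark}
The original bounds are stated for large $t$ and without positive parts. This makes no difference in \eqref{eq:origstd}, because $\Delta_t>0$ for large $t$. In \eqref{eq:origadv} the positive part is implicit in the tail bound used by \citet{chen2021}, and Appendix~\ref{app:compare} shows that it cannot be dropped.
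\end{remark}

The original standard risk bound is claimed for all finite $p$ without \eqref{eq:radius}. The next result, proved in Appendix~\ref{app:counter}, shows that this claim fails for each $p>4$, even if the constants may depend on $p$. It plays no role in the proofs of the theorems.

\begin{proposition}\label{prop:counter}
Fix $p\in(4,\infty)$, $\delta\in(0,1)$, $0<\epsilon\le R$, $C\ge8$ and $G>0$. There are Gaussian instances, indexed by $d\to\infty$, with $n=\Theta(d^{2/p}\log d)$ and $\|\bmu\|_2^2=d^{1-2/p-o(1)}$, for which the following holds with probability tending to one. For every sufficiently small $\alpha>0$, Assumption~\ref{as:data} and \eqref{eq:orig} are satisfied, and for all large $t$,
\begin{align*}
\Err(\btheta_t)\ge\eta+\tfrac12\Phi(-12\log d)=\eta+\exp\big(-O(\log^2d)\big).
\end{align*}
\end{proposition}

On these instances the right side of \eqref{eq:origstd} tends, as $t\to\infty$, to the much smaller value $\eta+\exp(-d^{1-4/p-o(1)})$, whatever the constants $C',C'',C'''>0$. The instances violate \eqref{eq:radius} only by a factor of order $\sqrt{\log d}$.

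\section{Proof of the Main Results}\label{sec:proof}
In this section $\|\cdot\|$ is the Euclidean norm and Assumptions~\ref{as:data} and~\ref{as:step} are in force. Let $B=(\EE\|\bxi\|^2)^{1/2}$, so that $\kappa d\le B^2\le2d$.

\medskip\noindent\textbf{Statistical properties of the sample.} We need three routine facts about the data.

\begin{lemma}\label{lem:data}
With probability at least $1-\delta$,
\begin{align}
&\tfrac12B\|\ab\|\le\Big\|\sum_ka_k\zb_k\Big\|\le2B\|\ab\|\quad\text{for all }\ab\in\RR^n,\label{eq:sv}\\
&\bmu^\top\zb_k\ge\big(\tfrac12-2\cdot\mathbf 1\{k\in\cN\}\big)\|\bmu\|^2\quad\text{for all }k\in[n],\label{eq:signal}\\
&|\cN|\le2^{-16}n.\label{eq:few}
\end{align}
\end{lemma}
\begin{proof}
We show that each claim fails with probability at most $\delta/3$ when $C$ is large. Note that $\zb_k=y_k\tilde y_k\bmu+y_k\bxi_k$ and $d\ge C^2n\log(2/\delta)$.

By Lemma~\ref{lem:matrix} with $x=\sqrt d/8$, applied after rescaling to unit variance, the singular values of $[\bxi_1,\dots,\bxi_n]$ lie in $[3B/4,5B/4]$. Changing the signs of columns preserves them, even if the signs depend on the data. The matrix with columns $y_k\tilde y_k\bmu$ has operator norm $\sqrt n\|\bmu\|\le B/4$. This gives \eqref{eq:sv}.

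By Lemma~\ref{lem:tail}, $\max_k|\bmu^\top\bxi_k|\le\|\bmu\|^2/2$ except with probability $2ne^{-c\|\bmu\|^2/4}\le\delta/3$. This gives \eqref{eq:signal}. Finally, for $j=\lceil2^{-16}n\rceil\ge\max\{1,\log(1/\delta)\}$ we have $\PP[|\cN|\ge j]\le(en\eta/j)^j\le9^{-j}\le\delta/3$.
\end{proof}

The next two lemmas are deterministic. In both we assume \eqref{eq:radius} and \eqref{eq:sv}--\eqref{eq:few}.

\medskip\noindent\textbf{Descent of the training objective.} A probability vector has norm at least $1/\sqrt n$, so \eqref{eq:radius} gives $r\le B\|\blambda_t\|/32$. By \eqref{eq:sv},
\begin{align}\label{eq:long}
\|\ub_t\|\ge\tfrac12B\|\blambda_t\|-r\ge\tfrac14B\|\blambda_t\|\ge8r.
\end{align}
The perturbation is thus a small part of each update, and no smoothness of $\|\cdot\|_q$ will be needed.

\begin{lemma}\label{lem:descent}
For all $t\ge0$, we have $\log L(\btheta_{t+1})\le\log L(\btheta_t)-\frac12h_t\|\ub_t\|^2$.
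\end{lemma}
\begin{proof}
By induction $L(\btheta_t)\le L(\zero)=n$, so $h_t\le1/(16d)\le1/(8B^2)$. By \eqref{eq:sv}, $|\zb_k^\top\ub_t|\le2B\|\ub_t\|$ for all $k$. The triangle inequality for $\|\cdot\|_q$ and Hoeffding's lemma (Lemma~\ref{lem:hoeffding}) give
\begin{align*}
\log\frac{L(\btheta_{t+1})}{L(\btheta_t)}
&\le h_tr\|\ub_t\|+\log\sum_k\lambda_{t,k}e^{-h_t\zb_k^\top\ub_t}\\
&\le h_tr\|\ub_t\|-h_t(\ub_t+\epsilon\gb_t)^\top\ub_t+2h_t^2B^2\|\ub_t\|^2\\
&\le h_t\|\ub_t\|^2\big(\tfrac18-1+\tfrac18+\tfrac14\big),
\end{align*}
where the last line uses $\|\epsilon\gb_t\|\le r\le\|\ub_t\|/8$.
\end{proof}

\noindent\textbf{Path length and direction of the iterates.} The following lemma is the heart of the proof.

\begin{lemma}\label{lem:align}
For all $t\ge1$, we have $\btheta_t\ne\zero$ and $\bmu^\top\btheta_t\ge\rho\|\btheta_t\|$.
\end{lemma}
\begin{proof}
Let $H=\sum_{s<t}h_s$, and let $P=\sum_{s<t}h_s\|\ub_s\|\ge\|\btheta_t\|$ be the length of the path. Lemma~\ref{lem:descent}, Jensen's inequality and \eqref{eq:sv} give, in turn,
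\begin{align*}
\frac12\sum_{s<t}h_s\|\ub_s\|^2\le-\log\frac{L(\btheta_t)}n\le\frac1n\sum_k\zb_k^\top\btheta_t\le\frac{2B}{\sqrt n}\|\btheta_t\|.
\end{align*}
The left side is positive by \eqref{eq:long}, so $\btheta_t\ne\zero$. By Cauchy--Schwarz, $P^2\le H\sum_{s<t}h_s\|\ub_s\|^2\le4BHP/\sqrt n$, that is,
\begin{align}\label{eq:length}
H\ge\frac{\sqrt n}{4B}P.
\end{align}
Cauchy--Schwarz also bounds the weight of the mislabeled examples. By \eqref{eq:few} and \eqref{eq:long},
\begin{align*}
\sum_{k\in\cN}\lambda_{s,k}\le\sqrt{|\cN|}\,\|\blambda_s\|\le\frac{\sqrt n}{64B}\|\ub_s\|.
\end{align*}
Since $\epsilon\bmu^\top\gb_s\le\epsilon\|\bmu\|_q\le\|\bmu\|^2/4$, it follows from \eqref{eq:signal} that
\begin{align*}
\bmu^\top\ub_s\ge\|\bmu\|^2\Big(\frac14-2\sum_{k\in\cN}\lambda_{s,k}\Big)\ge\|\bmu\|^2\Big(\frac14-\frac{\sqrt n}{32B}\|\ub_s\|\Big).
\end{align*}
Multiply by $h_s$, sum over $s<t$, and use \eqref{eq:length} and $B\le2\sqrt d$:
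\[
\bmu^\top\btheta_t\ge\|\bmu\|^2\Big(\frac H4-\frac{\sqrt n}{32B}P\Big)\ge\frac{\sqrt n\|\bmu\|^2}{32B}P\ge\rho\|\btheta_t\|.\qedhere
\]
\end{proof}

\noindent\textbf{Completing the proof.} It remains to apply a tail bound to a test point.

\begin{proof}[Proof of Theorems~\ref{thm:std} and~\ref{thm:adv}]
Theorem~\ref{thm:adv} is trivial if $r\ge\rho$. Otherwise $r<\rho\le\sqrt{d/n}/(64C)$, which implies \eqref{eq:radius}. So for both theorems we may assume \eqref{eq:radius} and apply Lemma~\ref{lem:align} on the event of Lemma~\ref{lem:data}. A test point satisfies $\tilde y\xb=\bmu+\tilde y\bxi$. Hence, for $0\le b\le\rho$,
\begin{align}\label{eq:test}
\PP\big[y\btheta_t^\top\xb\le b\|\btheta_t\|\big]
\le\eta+\PP\big[\tilde y\btheta_t^\top\bxi\le-(\rho-b)\|\btheta_t\|\big]
\le\eta+e^{-c(\rho-b)^2},
\end{align}
by Lemma~\ref{lem:tail} applied conditionally on $\tilde y$. Taking $b=0$ proves Theorem~\ref{thm:std}. A perturbation lowers $y\btheta_t^\top\xb$ by at most $\epsilon\|\btheta_t\|_q\le r\|\btheta_t\|$, so taking $b=r$ proves Theorem~\ref{thm:adv}.
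\end{proof}

\begin{remark}
The same estimates show that overfitting does occur. Lemma~\ref{lem:descent}, \eqref{eq:long} and $e^x\ge1+x$ give $1/L(\btheta_{t+1})\ge1/L(\btheta_t)+\alpha_t\kappa d/(32n)$. If $\sum_t\alpha_t=\infty$, then eventually $L(\btheta_t)<1$, and every training label is fitted under every allowed perturbation.
\end{remark}

\section{Conclusions and Future Work}
Benign overfitting in linear adversarial training follows from a bound on the length of the training path, which limits the average weight of the mislabeled examples. For $p>4$ and radii well beyond \eqref{eq:radius}, robustly fitting the noisy labels can force a worse standard risk. We leave open the correct rate in that range, and whether the argument extends to two-layer networks.

\appendix

\section{Comparison with Chen, Cao and Gu (2021)}\label{app:compare}
\textbf{The two proofs.} The original proof imports monotonicity of the loss and a rate of directional convergence from \citet{li2020}. It then bounds the ratios of the losses by induction, estimates the alignment of the limiting direction with $\bmu$, and transfers that estimate back to finite $t$. Lemmas~\ref{lem:descent} and~\ref{lem:align} replace all of these steps.

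The induction has a gap, which explains why Proposition~\ref{prop:counter} is possible. In the first case of their Appendix~B.3, a term of order $n\epsilon d$ loses its factor $d$ from one line to the next. With the factor restored, that step requires $\epsilon=O(1/n)$.

\medskip\noindent\textbf{The positive part in \eqref{eq:origadv}.} Take $p>2$, $\eta=0$, standard Gaussian noise and $\bmu=m\eb_1$. Fix $n\ge C\log(1/\delta)$, $\epsilon\in(0,R]$ and a large $m$, and let $d\to\infty$. The original hypotheses hold, since $\bar\gamma\ge\min_k\eb_1^\top\zb_k\ge m/2>\epsilon$ with probability as close to one as we wish. Now $\Delta_t-r\to-\infty$ uniformly in $t$, so the bound without the positive part tends to $0$. Yet every linear classifier has risk at least $\Phi(-m)$.

\medskip\noindent\textbf{Corollary~\ref{cor:orig} for $n=1$.} Here the hypotheses force $1-\delta\le\log(1/\delta)\le1/C$. By the symmetry of $\tilde y_1$ and Markov's inequality, with probability at least $1/2-\eta-1/8\ge1/C$ we have $\tilde y_1\bmu^\top\bxi_1\ge0$, $y_1=\tilde y_1$ and $\|\bxi_1\|_2\le4\sqrt d$. Then $\bmu^\top\ub_s\ge\|\bmu\|_2^2-\epsilon\|\bmu\|_q>0$ and $\|\ub_s\|_2\le(5+\epsilon)\sqrt d$ for all $s$. Summing gives $\bmu^\top\btheta_t/\|\btheta_t\|_2\ge\Delta_t$, and \eqref{eq:test} applies with $\Delta_t$ in place of $\rho$.

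\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
We let $\bmu$ have one large coordinate and many small ones, with the small ones carrying almost all of $\|\bmu\|_2$. We choose $n$ so that the sample is only just robustly separable. Every robust separator must then rely on the large coordinate.

\medskip\noindent\textbf{The instances.} Fix $\tau\in(0,1]$ with $1-(1+\tau)^{-q}\le(4C)^{-q}$. Let $c_p$ be the $L^p$ norm of a standard normal variable, and set
\begin{align*}
\sigma=2(1+\tau)\epsilon,\qquad m=\log d,\qquad \eta=\frac1m,\qquad
n=\Big\lceil\frac{m\,c_p^2\,d^{2/p}}{\sigma^2}\Big\rceil,\qquad d_0=\Big\lfloor\frac d{m^2}\Big\rfloor.
\end{align*}
Let $\bmu=m\eb_1+\bnu$, where $\bnu$ equals $2C\epsilon d_0^{-1/p}$ in coordinates $2,\dots,d_0+1$ and vanishes elsewhere. Let $\bxi$ be standard Gaussian, so that $\kappa=1$, and flip each label independently with probability $\eta$. Then
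\begin{align*}
\|\bnu\|_p=2C\epsilon,\qquad \|\bnu\|_2^2=2C\epsilon\|\bnu\|_q=(2C\epsilon)^2d_0^{1-2/p}.
\end{align*}
Adding $m\eb_1$ changes the $\ell_2$ and $\ell_q$ norms by factors $1+o(1)$. Because $p>4$, both $n\|\bmu\|_2^2=O(dm^{4/p-1})$ and $n^2\log(n/\delta)=d^{4/p+o(1)}$ are $o(d)$. So Assumption~\ref{as:data} and the dimension condition in \eqref{eq:orig} hold for large $d$.

The vectors $\bzeta_k=y_k\bxi_k$ are i.i.d.\ standard Gaussian and independent of $\cN$. We have $\zb_k=-\bmu+\bzeta_k$ for $k\in\cN$ and $\zb_k=\bmu+\bzeta_k$ otherwise. Let $\ab$ and $\bb$ be the averages of $\bzeta_k$ over $\cN$ and over its complement. Let $S$ be the support of $\bmu$ and $T=[d]\setminus S$; a subscript $S$ or $T$ denotes restriction to those coordinates. From now on, limits and orders of magnitude are in probability as $d\to\infty$. Since $|\cN|/(\eta n)\to1$, $|S|/d\to0$ and $\eta\to0$, the law of large numbers gives
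\begin{align}\label{eq:lln}
\|\ab_T\|_p\to\sigma,\qquad\|\ab_S\|_p\to0,\qquad\|\bb\|_p\to0,\qquad\sum_{j\in T}|a_j|^{2p-2}=O(d^{2/p-1}).
\end{align}

\noindent\textbf{The sample is robustly separable.} Put $w_j=\operatorname{sign}(a_j)|a_j|^{p-1}/\|\ab_T\|_p^{p-1}$ for $j\in T$ and $w_j=0$ for $j\in S$. Then $\|\wb\|_q=1$ and $\ab^\top\wb=\|\ab_T\|_p$. By \eqref{eq:lln}, the vector $\btheta^*=\wb+\frac{\sigma}{2m}\eb_1$ satisfies
\begin{align*}
\|\btheta^*\|_q\to1,\qquad\|\btheta^*\|_2=O(1/m),\qquad\bmu^\top\btheta^*=\sigma/2,\qquad\ab^\top\btheta^*\to\sigma.
\end{align*}
Given $\cN$, the residuals $\bzeta_k-\mathbf 1\{k\in\cN\}\ab$ are centered Gaussian vectors with covariance at most the identity. They are independent of $\ab$, and hence of $\btheta^*$. By a union bound, their inner products with $\btheta^*$ are uniformly $O(\sqrt{\log n}/m)=o(1)$. Therefore $\zb_k^\top\btheta^*\to\sigma/2=(1+\tau)\epsilon$ uniformly over $k\in[n]$. In particular, $\bar\gamma>\epsilon$ with probability tending to one.

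\medskip\noindent\textbf{Every robust separator is poorly aligned with $\bmu$.} Suppose that $\|\btheta\|_q=1$ and $\zb_k^\top\btheta\ge\epsilon$ for all $k$. Average these inequalities over $k\notin\cN$, and separately over $k\in\cN$. By H\"older's inequality and \eqref{eq:lln}, uniformly in $\btheta$,
\begin{align*}
\epsilon-o(1)\le\bmu^\top\btheta\le\sigma\|\btheta_T\|_q-\epsilon+o(1).
\end{align*}
Thus $\|\btheta_T\|_q\ge(1+\tau)^{-1}-o(1)$, and the choice of $\tau$ gives $\|\btheta_S\|_q\le1/(4C)+o(1)$. It follows that $\bnu^\top\btheta\le\epsilon/2+o(1)$. So, with probability tending to one,
\begin{align*}
m\|\btheta\|_2\ge m\,\eb_1^\top\btheta=\bmu^\top\btheta-\bnu^\top\btheta\ge\epsilon/3
\qquad\text{and}\qquad\bmu^\top\btheta\le\sigma\le4\epsilon.
\end{align*}
Hence $\bmu^\top\btheta/\|\btheta\|_2\le12m$, and
\begin{align}\label{eq:lower}
\Err(\btheta)=\eta+(1-2\eta)\,\Phi\big(-\bmu^\top\btheta/\|\btheta\|_2\big)\ge\eta+\tfrac12\Phi(-12m).
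\end{align}

\noindent\textbf{Training reaches a robust separator.} Fix a sample with $\bar\gamma>\epsilon$. Choose $\vb$ with $\|\vb\|_2=1$ and $\gamma_0:=\min_k\zb_k^\top\vb-\epsilon\|\vb\|_q>0$. The quantity $M$ of \citet{chen2021} is finite when such a $\vb$ exists and $1<q<\infty$, so every small $\alpha>0$ satisfies \eqref{eq:orig}.

By \eqref{eq:update}, $\|\ub_t\|_2\ge\vb^\top\ub_t\ge\gamma_0$. All iterates with $t\ge1$ therefore lie in the half-space $\{\btheta:\vb^\top\btheta\ge n\alpha_0\gamma_0\}$, which does not depend on $\alpha$. On this half-space $\nabla\log L$ is bounded and uniformly continuous. Indeed, the log-sum-exp term has a bounded Lipschitz gradient, and $\nabla\|\cdot\|_q$ is continuous and homogeneous of degree zero away from the origin.

Consequently there is $h^*>0$ such that, whenever $t\ge1$ and $h_t\le h^*$, the gradient of $\log L$ stays within $\gamma_0/2$ of $-\ub_t$ on the segment from $\btheta_t$ to $\btheta_{t+1}$. Such a step lowers $\log L$ by at least $h_t\gamma_0^2/2$. For $\alpha\le h^*/L(\btheta_1)$, induction now gives $1/L(\btheta_{t+1})\ge1/L(\btheta_t)+\alpha\gamma_0^2/2$ for all $t\ge1$. Thus $L(\btheta_t)<1$ for all large $t$, and \eqref{eq:lower} applies to $\btheta_t/\|\btheta_t\|_q$. \qed

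\section{Auxiliary Lemmas}

\begin{lemma}[\citealp{hoeffding1963}]\label{lem:hoeffding}
If $X$ is a random variable with $|X|\le b$, then $\log\EE e^X\le\EE X+b^2/2$.
\end{lemma}

\begin{lemma}[\citealp{vershynin2010}, Lemma 5.5 and the proof of Proposition 5.10]\label{lem:tail}
There is an absolute constant $c>0$ with the following property. If $\bxi$ has independent centered entries of sub-Gaussian norm at most $1$, then $\PP[\vb^\top\bxi\ge x\|\vb\|_2]\le e^{-cx^2}$ for all $\vb\ne\zero$ and $x\ge0$.
\end{lemma}

\begin{lemma}[\citealp{vershynin2010}, Theorem 5.39 with Lemma 5.24]\label{lem:matrix}
Let $\mathbf A$ be a $d\times n$ matrix, $d\ge n$, with independent centered entries of variance $1$ and sub-Gaussian norm at most $K$. There are $c_K,C_K>0$, depending only on $K$, such that for every $x\ge0$, with probability at least $1-2e^{-c_Kx^2}$, all singular values of $\mathbf A$ lie within $C_K\sqrt n+x$ of $\sqrt d$.
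\end{lemma}

\end{document}
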